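# The Weakest Condition at Infinity for the Coincidence of Efficiency and Proper Efficiency in Linear Fractional Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear fractional vector optimization problem with a polyhedral convex constraint set and positive denominators. Huong, Yao, and Yen proved that all its efficient solutions are proper in the sense of Geoffrion if every denominator increases along every nonzero recession direction. We determine exactly which *data at infinity* force this coincidence. These data are the recession cone and the restrictions to it of the linear parts of the numerators and denominators. Apart from a trivial case without efficient solutions, the answer consists of two conditions that can be checked by finitely many linear programs. It follows that, for a fixed constraint set and fixed denominators, and for numerators outside a proper algebraic set, either all the efficient solutions are proper or none is. Without genericity, and with arbitrarily many variables and criteria, the two solution sets can have the homotopy type of any nested pair of semialgebraic sets, and deciding their equality is complete for the universal theory of the reals. Three questions of Huong, Yao, and Yen are thereby answered.

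**Mathematics Subject Classification (2020).** 90C29, 90C32, 90C60, 14P10.

**Key Words.** Linear fractional vector optimization, Geoffrion's proper efficiency, recession cone, generic dichotomy, semialgebraic set.

## 1 Introduction

The theory of linear fractional vector optimization problems (LFVOPs) goes back to Choo and Atkins [3, 4]. One of its basic questions is whether the efficient solution set $E$ equals the set $E^{Ge}$ of properly efficient solutions in the sense of Geoffrion [5]. Equality holds for linear problems (Isermann [11]) and for LFVOPs with bounded constraint sets (Choo [2]). It may fail when the constraint set is unbounded [8].

For unbounded constraint sets, sufficient conditions for the properness of a given efficient solution were found in [7, 8]. Huong, Yao, and Yen [9, Theorem 3.2] then proved that $E=E^{Ge}$ whenever every denominator increases along every nonzero recession direction. Their second result [9, Theorem 3.4] admits affine criteria, under an extra assumption on the derivatives at the point in question. Later, Huong and Yen [10] gave another sufficient condition for properness and a sufficient condition for $E^{Ge}=\emptyset$, and asked how the gap between them can be narrowed. For other classes of problems, conditions at infinity have been used to prove the existence of properly efficient solutions [12, 13].

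Two questions remain. What is the weakest condition at infinity that guarantees $E=E^{Ge}$? And what can happen when it fails?

Theorem 3.3 and Corollary 3.4 answer the first question by means of two conditions, (R1) and (R2), on the data at infinity.

- If both hold, then $E=E^{Ge}$.
- If (R1) fails, then $E^{Ge}=\emptyset$.
- If only (R2) fails, then some problem with the same data at infinity has $\emptyset\ne E^{Ge}\ne E$.

The first statement contains both theorems of [9] and the sufficient conditions of [8, 10] discussed in Remark 3.7. The third case is nongeneric. This yields Theorem 3.6: for any constraint set, any denominators, and almost all numerators, $E^{Ge}$ is either $E$ or $\emptyset$.

As for the second question, in [9, Section 4] it was asked whether one can have $\emptyset\ne E^{Ge}\ne E$, whether $E^{Ge}$ can in addition be disconnected, and whether $E^{Ge}$ is semialgebraic. All three answers are affirmative. In fact, every semialgebraic set, multiplied by a half-line, occurs as $E^{Ge}$ (Theorem 4.1). Up to homeomorphism, so does every nested pair of semialgebraic sets, multiplied by a quadrant, as the pair $(E,E^{Ge})$ (Theorem 4.2). Earlier, Hoa, Phuong, and Yen [6] had shown that $E$ can have any number of components. Finally, deciding whether $E=E^{Ge}$ for an individual problem is $\forall\mathbb R$-complete (Theorem 4.3). The constructions behind these three theorems use arbitrarily many variables and criteria.

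Section 2 collects notations and two lemmas. The conditions at infinity are treated in Section 3 and the degenerate case in Section 4. Section 5 contains examples and two open questions.

## 2 Notations and Definitions

Inequalities between vectors are componentwise, and $\xi>0$ means that all the components of $\xi$ are positive. We write $z^+$ and $z^-$ for the positive and negative parts of a vector $z$, and $\|z\|$ for its maximum norm. The letter $c$ denotes positive constants, which may change from line to line.

Let $K=\{x\in\mathbb R^n: Dx\le d\}$ be nonempty and let $I=\{1,\dots,m\}$. For $i\in I$, put
$$p_i(x)=a_i^Tx+\alpha_i,\qquad q_i(x)=b_i^Tx+\beta_i,\qquad f_i=p_i/q_i .$$
We always assume that $q_i>0$ on $K$. With $f=(f_1,\dots,f_m)$, the problem is

(VP) Minimize $f(x)$ subject to $x\in K$.

The recession cone of $K$ is $C=\{v:Dv\le0\}$. By [15, Section 19], $C$ is generated by finitely many vectors $v^1,\dots,v^s$, and $K=K_0+C$ for a polytope $K_0\subset K$. The positivity of $q_i$ gives $b_i^Tv\ge0$ on $C$. Hence there is $\kappa>0$ such that
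$$q_i(x)\ge\kappa\qquad(x\in K,\ i\in I).\tag{2.1}$$

**Definition 2.1** A point $\bar x\in K$ is *efficient* if no $x\in K$ satisfies $f(x)\le f(\bar x)$ and $f(x)\neq f(\bar x)$. It is *properly efficient* in the sense of Geoffrion [5] if there is $M>0$ such that
$$\|g(x)^-\|\le M\,\|g(x)^+\|\quad(x\in K),\qquad\text{where } g(x):=f(x)-f(\bar x).\tag{2.2}$$
The corresponding solution sets are denoted by $E$ and $E^{Ge}$.

Inequality (2.2) restates the usual bound on trade-offs, and it implies efficiency. We shall use the scalarization theorem of linear vector optimization in the following form.

**Lemma 2.2** (See [11]) *Let $P$ be a polyhedral convex set and $\ell$ an affine map with $0\in\ell(P)$. There is no $x\in P$ with $\ell(x)\le0$ and $\ell(x)\ne0$ if and only if there is $\xi>0$ with $\xi^T\ell\ge0$ on $P$.*

Given $\bar x\in K$, put $y=f(\bar x)$ and $\ell_i=p_i-y_iq_i$, so that $g_i=\ell_i/q_i$. Lemma 2.2 gives the known criterion [14]
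$$\bar x\in E\iff \text{there is }\xi>0\text{ with }\xi^T\ell\ge0\text{ on }K.\tag{2.3}$$

Let $A$ and $B$ be the matrices with rows $a_i^T$ and $b_i^T$. For $J\subset I$, let $A_J$ consist of the rows of $A$ indexed by $J$. For $v\in C$ and $J\subset I$, set
$$Z(v)=\{i\in I: b_i^Tv=0\},\qquad C_J=\{v\in C: b_i^Tv=0\ \ \forall i\in J\},$$
and let $\mathcal Z$ be the family of all nonempty sets of the form $Z(v)$, $v\in C$. Note that $I=Z(0)\in\mathcal Z$ and $Z(v+w)=Z(v)\cap Z(w)$.

**Lemma 2.3** *Let $h$ be a linear function that is nonnegative on $C_J$, and let $\xi_i>0$ for $i\in J$. Then, for all large $M$, one has $h(v)+M\sum_{i\in J}\xi_ib_i^Tv\ge0$ for all $v\in C$.*

**Proof.** It suffices to check the generators. If $v^r\in C_J$, then $h(v^r)\ge0$. Otherwise, the coefficient of $M$ is positive. □

**Definition 2.4** Two LFVOPs with $m$ criteria have the *same data at infinity* if a linear bijection between the spans of their recession cones maps one cone onto the other and preserves all the values $a_i^Tv$ and $b_i^Tv$. A *bounded modification* of (VP) is obtained by keeping $K$ and the denominators, and adding to each numerator an affine function that is bounded on $K$.

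Bounded modifications preserve the data at infinity. So does the addition of a dummy variable ranging over $[0,1]$.

## 3 Exact Conditions at Infinity for the Geoffrion Proper Efficiency

The following two conditions depend only on the data at infinity.

**(R1)** For every $J\in\mathcal Z$: if $v\in C_J$ and $A_Jv\le0$, then $A_Jv=0$.

**(R2)** There is no $v\in C$ with $\emptyset\ne Z(v)\ne I$ and $A_{Z(v)}v=0$.

As in Choo's argument [2], we pass from the multiplier inequality (2.3) to (2.2) by comparing denominators. Here the denominators need not be comparable on $K$. The first lemma compares each of them only with a group of others that depends on the point.

**Lemma 3.1** *If (R1) holds, then there is $c>0$ such that $\|f(x)^-\|\le c\,(1+\|f(x)^+\|)$ for all $x\in K$.*

**Proof.** Let $J\in\mathcal Z$. By (R1) and Lemma 2.2, there are $\xi^J_j>0$, $j\in J$, such that $\sum_{j\in J}\xi_j^Ja_j^Tv\ge0$ on $C_J$. For large $M>0$, the affine function $\sum_{j\in J}\xi^J_j(p_j+Mq_j)$ is nonnegative on $K_0$. By Lemma 2.3, its linear part is nonnegative on $C$. Thus, with one $M$ for all $J\in\mathcal Z$,
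$$\sum_{j\in J}\xi^J_j\,q_j(x)\,\big(f_j(x)+M\big)\ge0\qquad(x\in K).\tag{3.1}$$

Choose $\delta>0$ such that each number $b_j^Tv^r$ is either $0$ or at least $\delta$. Fix $i\in I$ and $x=u+\sum_rt_rv^r$ with $u\in K_0$ and $t_r\ge0$. Put
$$R=\{r:t_r>q_i(x)/\delta\},\qquad J=Z\Big(\sum_{r\in R}v^r\Big).$$
Since $t_rb_i^Tv^r\le q_i(x)$, we have $b_i^Tv^r=0$ for all $r\in R$. So $i\in J$ and $J\in\mathcal Z$. For $j\in J$, the definition of $R$ and (2.1) give
$$q_j(x)=q_j(u)+\sum_{r\notin R}t_rb_j^Tv^r\le c\,q_i(x),$$
with $c$ independent of $x$. Now (3.1) yields
$$-\xi_i^Jq_i(x)f_i(x)\le\sum_{j\in J}\xi^J_jq_j(x)\big(f_j(x)^++M\big)\le c\,q_i(x)\big(1+\|f(x)^+\|\big).$$
As there are finitely many sets $J$, dividing by $\xi_i^Jq_i(x)$ proves the lemma. □

**Lemma 3.2** *Assume (R1). Let $\bar x\in E$ and $y=f(\bar x)$. Suppose that $Z(v)\in\{\emptyset,I\}$ for every $v\in C$ satisfying $(a_i-y_ib_i)^Tv=0$ for all $i\in I$. Then $\bar x\in E^{Ge}$.*

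**Proof.** Write $q=(q_1,\dots,q_m)$ and let $L$ be the linear part of $\ell$. By (2.3) and the identities $\ell_i=q_ig_i$,
$$\|\ell(x)^-\|\le c\,\|\ell(x)^+\|,\qquad \|\ell(x)^+\|\le\|q(x)\|\,\|g(x)^+\|\qquad(x\in K).\tag{3.2}$$
We claim that, for some $\varepsilon>0$,
$$x\in K,\ \ \|g(x)^+\|\le\varepsilon\quad\Longrightarrow\quad\min_iq_i(x)\ge\varepsilon\|q(x)\|.\tag{3.3}$$

Otherwise there are points $x^k\in K$ with $g(x^k)^+\to0$ and $\min_iq_i(x^k)/\rho_k\to0$, where $\rho_k=\|q(x^k)\|$. Then $\rho_k\to\infty$ by (2.1), and $\ell(x^k)/\rho_k\to0$ by (3.2). Along a subsequence, $q(x^k)/\rho_k$ tends to a unit vector $\bar q$ having a zero component.

Write $x^k=u^k+w^k$ with $u^k\in K_0$ and $w^k\in C$. Then $(Lw^k,Bw^k)/\rho_k\to(0,\bar q)$. The cone $\{(Lv,Bv):v\in C\}$ is finitely generated, hence closed. So some $v\in C$ has $Lv=0$ and $Bv=\bar q$. Then $\emptyset\ne Z(v)\ne I$, contrary to the assumption. This proves (3.3).

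If $\|g(x)^+\|\le\varepsilon$, then (3.2) and (3.3) give
$$\|g(x)^-\|\le\frac{\|\ell(x)^-\|}{\min_iq_i(x)}\le\frac c\varepsilon\,\|g(x)^+\|.$$
If $\|g(x)^+\|>\varepsilon$, then Lemma 3.1 gives
$$\|g(x)^-\|\le c\,(1+\|g(x)^+\|)\le c\,(\varepsilon^{-1}+1)\|g(x)^+\|.$$
Hence (2.2) holds. □

We can now state the main result.

**Theorem 3.3** *The following assertions hold for (VP).*

(a) *If (R1) and (R2) hold, then $E=E^{Ge}$.*

(b) *If (R1) fails, then $E^{Ge}=\emptyset$. If it fails for $J=I$, then even $E=\emptyset$. If it holds for $J=I$, then the constants $\alpha_i$ can be changed so that $E\ne\emptyset$.*

(c) *If (R1) holds, (R2) fails, and $\dim K>\dim C$, then some bounded modification of (VP) has $\emptyset\ne E^{Ge}\ne E$.*

**Proof.** (a) Let $\bar x\in E$ and $y=f(\bar x)$. If $v\in C$ and $(a_i-y_ib_i)^Tv=0$ for all $i$, then $a_i^Tv=0$ for all $i\in Z(v)$. So $Z(v)\in\{\emptyset,I\}$ by (R2), and Lemma 3.2 applies.

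(b) Suppose that $J=Z(w)$ with $w\in C$, and that $v\in C_J$ satisfies $A_Jv\le0$ and $a_i^Tv<0$ for some $i\in J$. Take any $\bar x\in K$ and put $x_t=\bar x+t^2v+tw$ for $t\ge1$.

For $j\in J$, the denominator $q_j(x_t)$ is constant. Hence $f_j(x_t)\le ct$, and
$$f_i(x_t)/t^2\to a_i^Tv/q_i(\bar x)<0\qquad(t\to\infty).$$
For $j\notin J$, we have $q_j(x_t)\ge t\,b_j^Tw$ and $|p_j(x_t)|\le ct^2$, so again $f_j(x_t)\le ct$. Thus (2.2) fails for every $M$. If $J=I$, then $\bar x+v$ dominates $\bar x$.

Suppose now that (R1) holds for $J=I$. Lemmas 2.2 and 2.3 give $\xi>0$ and $M$ such that $h(x)=\sum_i\xi_i(a_i+Mb_i)^Tx$ is nonnegative on $C$. Then $h$ attains its minimum over $K$ at some point $\bar x$. Choose the $\alpha_i$ so that $f_i(\bar x)=-M$ for all $i$. Then $\xi^T\ell(x)=h(x-\bar x)\ge0$ on $K$, and $\bar x\in E$ by (2.3).

(c) STEP 1: *A supporting function at infinity.* Among the vectors violating (R2), choose $v^0$ so that $J=Z(v^0)$ is maximal with respect to inclusion. Put $J'=I\setminus J$ and $y_j^0=a_j^Tv^0/b_j^Tv^0$ for $j\in J'$. The polyhedral cone
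$$N=\{v\in C_J:\ A_Jv=0,\ \ a_j^Tv\le y^0_j\,b_j^Tv\ \ \forall j\in J'\}$$
contains $v^0$.

Every $v\in N$ satisfies $Z(v)\supset J$ and $A_{Z(v)}v\le0$, so $A_{Z(v)}v=0$ by (R1). By maximality, either $Z(v)=J$, or $Z(v)=I$ and $(Av,Bv)=0$. Thus $b_j^Tv>0$ for all $j\in J'$ at each nonzero element of the closed cone $\{(Av,Bv):v\in N\}$. By compactness of the set of its unit vectors, the homogeneous function $\sum_{j\in J'}a_j^Tv/b_j^Tv$ attains its minimum over $\{v\in N:Z(v)=J\}$ at some $\bar v$. Put
$$y_j=a_j^T\bar v/b_j^T\bar v\le y_j^0\qquad(j\in J').$$

Suppose that $v\in C_J$ satisfies
$$A_Jv\le0,\qquad(a_j-y_jb_j)^Tv\le0\quad(j\in J').\tag{3.4}$$
Then $A_Jv=0$ by (R1), so $v\in N$. The vector $\bar v+v$ lies in $N$, has $Z(\bar v+v)=J$, and its $j$-th ratio is at most $y_j$ for each $j\in J'$. By the minimality of $\bar v$, all the inequalities in (3.4) are equalities.

Lemma 2.2 therefore gives $\xi\in\mathbb R^m$, $\xi>0$, such that
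$$\sum_{i\in J}\xi_ia_i^Tv+\sum_{j\in J'}\xi_j(a_j-y_jb_j)^Tv\ge0\qquad(v\in C_J).$$
Take $M$ from Lemma 2.3 for this function, and set $y_i=-M-1$ for $i\in J$. With $\bar a_i=a_i-y_ib_i$ and $h(x)=\sum_{i\in I}\xi_i\bar a_i^Tx$, we obtain
$$\bar a_i^T\bar v=0\quad(i\in I),\qquad h(v)\ge\sum_{i\in J}\xi_ib_i^Tv\quad(v\in C).\tag{3.5}$$

STEP 2: *An improperly efficient solution.* Since $\dim K>\dim C$, there is a linear function $\varphi$ that vanishes on $C$ and is not constant on $K$. Its range $\varphi(K)$ is a nondegenerate compact interval. By (3.5), $h$ is bounded below on $K$. So
$$\psi(\sigma)=\min\{h(x):x\in K,\ \varphi(x)=\sigma\}$$
is a finite, convex, piecewise affine function on $\varphi(K)$. Let $\mu$ be the slope of one of its pieces. Then $h-\mu\varphi$ attains its minimum over $K$ at two points $x^0\pm u$ with $\varphi(u)\ne0$, and hence also at $x^0$. In particular, $h(u)=\mu\varphi(u)$.

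Choose numbers $\eta_i$, negative for $i\in J$ and positive for $i\in J'$, with $\sum_i\xi_i\eta_i=0$. Define $\theta_i$ by $\bar a_i^Tu+\theta_i\varphi(u)=\eta_i$. Summing with the weights $\xi_i$ shows that $\sum_i\xi_i\theta_i=-\mu$. Put
$$\tilde\ell_i(x)=\bar a_i^T(x-x^0)+\theta_i\varphi(x-x^0),\qquad\tilde f_i=y_i+\tilde\ell_i/q_i .$$
The numerator $y_iq_i+\tilde\ell_i$ differs from $p_i$ by $\theta_i\varphi$ and a constant. So $\tilde f$ defines a bounded modification of (VP), which still satisfies (R1).

We have $\tilde f(x^0)=y$ and $\xi^T\tilde\ell(x)=(h-\mu\varphi)(x-x^0)\ge0$ on $K$. Hence $x^0$ is efficient for $\tilde f$. On the other hand, (3.5) gives
$$\tilde f_i(x^0+u+t\bar v)-y_i=\frac{\eta_i}{q_i(x^0+u)+t\,b_i^T\bar v}\qquad(t\ge0).$$
This is a negative constant for $i\in J$, and it tends to $0$ as $t\to\infty$ for $i\in J'$. So $x^0$ is not properly efficient.

STEP 3: *A properly efficient solution.* For small $\varepsilon>0$, the point $x^1=x^0-\varepsilon u$ lies in $K$, and $y^1=\tilde f(x^1)$ satisfies $y^1_i<y_i+1$ for $i\in J$ and $y^1_j<y_j$ for $j\in J'$. We claim that
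$$v\in C,\quad(a_i-y_i^1b_i)^Tv\le0\ \ \forall i\in I\quad\Longrightarrow\quad Av=Bv=0.\tag{3.6}$$
Indeed, summing with the weights $\xi_i$ and using (3.5), we get
$$0\ge\sum_{i\in J}\xi_i(1+y_i-y_i^1)\,b_i^Tv+\sum_{j\in J'}\xi_j(y_j-y_j^1)\,b_j^Tv .$$
All the coefficients are positive, so $Bv=0$. Then $Av\le0$, and (R1) for $J=I$ gives $Av=0$.

By (3.6), $\tilde f$ is constant along every recession direction of the nonempty polyhedron $K_1=\{x\in K:\tilde f(x)\le y^1\}$. Hence $\tilde f(K_1)$ is compact, and $\sum_i\tilde f_i$ attains its minimum over $K_1$ at some $x^2$. This point is efficient, and $y^2=\tilde f(x^2)\le y^1$. If $v\in C$ and $(a_i-y_i^2b_i)^Tv=0$ for all $i$, then (3.6) applies, so $Z(v)=I$. By Lemma 3.2, $x^2$ is properly efficient. □

**Corollary 3.4** *The equality $E=E^{Ge}$ holds for every LFVOP having the same data at infinity as (VP) if and only if either (R1) and (R2) hold, or (R1) fails for $J=I$. In the latter case, none of these problems has an efficient solution.*

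**Proof.** Sufficiency follows from (a) and (b). For necessity, suppose that (R1) holds for $J=I$. If (R1) fails for another set, (b) gives a problem with $E\neq\emptyset=E^{Ge}$. If (R1) holds and (R2) fails, apply (c) after replacing $K$ by $K\times[0,1]$. □

The assumption of [9, Theorem 3.2] says that $C_{\{i\}}=\{0\}$ for all $i$. The next corollary identifies the exact assumption on the denominators alone.

**Corollary 3.5** *If $C_{\{1\}}=\dots=C_{\{m\}}$, then $E=E^{Ge}$ for every choice of the numerators. The converse holds when $\dim K>\dim C$.*

**Proof.** The cones coincide exactly when $Z(v)\in\{\emptyset,I\}$ for all $v\in C$. In that case (R2) holds and $\mathcal Z=\{I\}$, so Corollary 3.4 applies. Otherwise, the zero numerators satisfy (R1) and violate (R2), and Theorem 3.3(c) applies. □

We now show that case (c) is exceptional, whatever the constraint set and the denominators are.

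**Theorem 3.6** *Fix $K$ and the denominators.*

(a) *There is a nonzero polynomial $\Delta$ on $\mathbb R^{m\times n}$ with the following property. If $\Delta(A)\ne0$, then, for all $\alpha_1,\dots,\alpha_m$, one has $E^{Ge}=E$ when (R1) holds and $E^{Ge}=\emptyset$ when (R1) fails.*

(b) *If $E^{Ge}$ is nonempty and stays nonempty under all sufficiently small perturbations of $A$, then $E=E^{Ge}$.*

**Proof.** (a) For a face $G$ of $C$, put $Z(G)=\bigcap_{v\in G}Z(v)$. If $\emptyset\ne Z(G)\ne I$, choose a matrix $V_G$ whose columns form a basis of the span of $G$. Let $\Delta_G(A)$ be the sum of the squares of the maximal minors of $A_{Z(G)}V_G$. Since $A_{Z(G)}V_G$ ranges over all matrices of its size, $\Delta_G$ is a nonzero polynomial. Let $\Delta$ be the product of these finitely many polynomials, with $\Delta=1$ if there are none.

By Theorem 3.3, it suffices to show that $\Delta(A)=0$ if (R1) holds and some $v$ violates (R2). Let $J=Z(v)$, and let $G$ be the face of $C$ containing $v$ in its relative interior. A linear function that is nonnegative on $G$ and vanishes at $v$ vanishes on $G$. Hence $Z(G)=J$ and $G\subset C_J$.

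By (R1) and Lemma 2.2, there is $\xi>0$ such that the function $\xi^TA_J$ is nonnegative on $C_J$. It vanishes at $v$, so $\xi^TA_JV_G=0$. Thus the rows of $A_JV_G$ are linearly dependent. Its columns are dependent too, because $v\ne0$ and $A_Jv=0$. Therefore $\Delta_G(A)=0$.

(b) By Theorem 3.3(b), condition (R1) holds for $A$ and all nearby matrices. If $v$ violated (R2), then replacing each $a_i$ by $a_i-\varepsilon v$ would violate (R1) for $J=Z(v)$, for every $\varepsilon>0$. So (R2) holds, and Theorem 3.3(a) applies. □

**Remark 3.7** We compare Theorem 3.3 with the earlier results.

(i) Let $I_1=\{i:b_i\ne0\}$ and $I_0=I\setminus I_1$. Theorem 3.4 of [9] assumes that $b_j^Tv>0$ for all $j\in I_1$ and $v\in C\setminus\{0\}$. It also assumes that, at the given $\bar x\in E$, no $v\in C\setminus\{0\}$ and $(i,j)\in I_0\times I_1$ satisfy $a_i^Tv\le0$ and $\langle\nabla f_j(\bar x),v\rangle\ge0$.

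If $I_0$ or $I_1$ is empty, Corollary 3.5 applies. Otherwise, under the first assumption, (R1) and (R2) together mean that
$$\text{no }v\in C\setminus\{0\}\text{ satisfies }A_{I_0}v\le0.\tag{3.7}$$
The second assumption implies (3.7). Indeed, a vector $v$ violating (3.7) would have $\langle\nabla f_j(\bar x),v\rangle<0$ for all $j\in I_1$, so $\bar x+v$ would dominate $\bar x$. Thus those assumptions, at a single efficient point, already give $E=E^{Ge}$.

(ii) Corollary 1 of [10] has two assumptions. One of them is that
$$\text{no }v\in C\setminus\{0\}\text{ and }i\in I\text{ satisfy }b_i^Tv=0,\ a_i^Tv\le0.\tag{3.8}$$
This alone implies (R1) and (R2), so the other assumption can be dropped.

The theorems of [8], as restated in [10, Propositions 1 and 2], require in particular two conditions for $i\ne j$ and $v\in C\setminus\{0\}$. The derivatives $\langle\nabla f_i(\bar x),v\rangle$ and $\langle\nabla f_j(\bar x),v\rangle$ are not both zero, and the second is nonpositive whenever $b_i^Tv=0$ and the first is nonpositive. For $\bar x\in E$ and $m\ge2$, these conditions imply (3.8). Indeed, along a vector violating (3.8), all the derivatives would be nonpositive, and hence zero by efficiency.

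(iii) Theorem 2 of [10] is the case $w=v$ of the first assertion of Theorem 3.3(b). Our proof extends theirs by using a parabola in place of a ray.

**Remark 3.8** For a given nonempty $J\subset I$, each of the following statements is a linear feasibility problem:

- $J\in\mathcal Z$;
- the implication in (R1) fails for $J$;
- (R2) is violated by some $v$ with $Z(v)=J$.

So (R1) and (R2) can be checked by at most $3\cdot2^m$ linear programs. For rational data, testing the condition of Corollary 3.4 belongs to coNP.

## 4 The Solution Sets in the Degenerate Case

The sets $E$ and $E^{Ge}$ are defined by first-order formulas over the reals. By the Tarski–Seidenberg theorem [1], they are semialgebraic. This answers (Q3) of [9]. We now prove two converse statements. Both constructions use a pair of criteria resembling $-s$ and $s/(1+t)$, the mechanism behind [8, Example 2.6]. Representing monomials by new variables is a standard device in real algebraic reductions.

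**Theorem 4.1** *For every semialgebraic set $S\subset\mathbb R^N$, there is an LFVOP in variables $(x,\zeta,t)\in\mathbb R^N\times\mathbb R^{N'}\times\mathbb R$ such that*
$$E=\mathbb R^N\times\{0\}\times\mathbb R_+,\qquad E^{Ge}=S\times\{0\}\times\mathbb R_+ .$$

**Proof.** Write $\mathbb R^N\setminus S$ as a finite union of sets
$$U_\nu=\{x:\ P_\nu(x)=0,\ \ Q_{\nu,l}(x)>0\ \ (l=0,\dots,l_\nu)\},$$
where $Q_{\nu,0}=1$ and all the polynomials have degree at most $\omega$. For a polynomial $P=\sum_\gamma P_\gamma x^\gamma$ and a vector $z=(z_\gamma)_{|\gamma|\le\omega}$, put $\langle P,z\rangle=\sum_\gamma P_\gamma z_\gamma$.

Let $\zeta$ consist of one real variable $s$ and, for each $\nu$, a vector $z^\nu=(z^\nu_\gamma)_{|\gamma|\le\omega}$ and a real variable $r_\nu$. The constraints are
$$t\ge0,\quad0\le s\le\tfrac12,\quad|z^\nu_\gamma|\le s,\quad\langle P_\nu,z^\nu\rangle=0,\quad0\le r_\nu\le\langle Q_{\nu,l},z^\nu\rangle$$
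for all $\nu,\gamma,l$. With $e_j$ the $j$-th unit multi-index, the criteria are
$$\pm x_j,\qquad\pm h^\nu_{\gamma,j}:=\pm\frac{x_j+z^\nu_{\gamma+e_j}}{1+z^\nu_\gamma}\quad(|\gamma|<\omega),\qquad-r_\nu,\qquad\frac s{1+t},$$
for all $\nu$ and $j=1,\dots,N$.

A point with $s>0$ is dominated by increasing $t$. If $s=0$, then $\zeta=0$. Any feasible point that is no worse than $(\bar x,0,\bar t)$ in all criteria has $s=0$ and $x=\bar x$, and so has the same value. This proves the formula for $E$. At $(\bar x,0,\bar t)$ we have $h^\nu_{\gamma,j}=\bar x_j$.

Suppose that $\bar x\in U_\nu$. For a small $\varepsilon>0$, take
$$x=\bar x,\qquad s=\tfrac12,\qquad z_\gamma^\nu=\varepsilon\bar x^\gamma,\qquad r_\nu=\varepsilon\min_lQ_{\nu,l}(\bar x)>0,$$
and set the other blocks to zero. This point is feasible for all $t\ge0$, and only $-r_\nu$ and $s/(1+t)$ change their values. Letting $t\to\infty$ shows that $(\bar x,0,\bar t)\notin E^{Ge}$.

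Suppose that $\bar x\in S$. At an arbitrary feasible point, let $\delta=\|g^+\|$. Since the first two groups of criteria occur with both signs, $|x_j-\bar x_j|\le\delta$ and $|h^\nu_{\gamma,j}-\bar x_j|\le\delta$. Therefore
$$|z^\nu_{\gamma+e_j}-\bar x_jz^\nu_\gamma|=\big|(1+z^\nu_\gamma)(h^\nu_{\gamma,j}-\bar x_j)-(x_j-\bar x_j)\big|\le3\delta .$$
By induction on $|\gamma|$, we get $|z^\nu_\gamma-z_0^\nu\bar x^\gamma|\le c\delta$, with $c$ independent of the feasible point. Consequently,
$$|z_0^\nu P_\nu(\bar x)|\le c\delta,\qquad r_\nu\le z_0^\nu Q_{\nu,l}(\bar x)+c\delta,\qquad0\le r_\nu\le z^\nu_0 .$$
As $\bar x\notin U_\nu$, either $P_\nu(\bar x)\ne0$, or $Q_{\nu,l}(\bar x)\le0$ for some $l$. In both cases $r_\nu\le c\delta$. The last criterion cannot decrease below its value $0$. Hence (2.2) holds. □

Taking $S=\{0,1\}\subset\mathbb R$ answers (Q1) and (Q2) of [9]. Up to homeomorphism, the two solution sets can even be prescribed simultaneously.

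**Theorem 4.2** *For any semialgebraic sets $S\subset T$, there is an LFVOP for which the following pairs are semialgebraically homeomorphic:*
$$(E,E^{Ge})\cong(T\times\mathbb R^2_+,\ S\times\mathbb R_+^2),\qquad\big(f(E),f(E^{Ge})\big)\cong(T,S).$$

**Proof.** After a semialgebraic homeomorphism, $T$ lies in a closed ball. By the triangulation theorem [1, Theorem 9.2.1], this ball has a finite semialgebraic triangulation in which $S$ and $T$ are unions of open simplices. So we may assume that $S$ and $T$ are unions of open faces
$$\Sigma_\sigma=\Big\{u\in\mathbb R^N_+:\ \sum_ju_j=1,\ \ \{j:u_j>0\}=\sigma\Big\},\qquad\emptyset\ne\sigma\subset\{1,\dots,N\},$$
of a standard simplex. Let
$$\mathcal F=\{\sigma:\Sigma_\sigma\not\subset S\},\qquad\mathcal F_1=\{\sigma\in\mathcal F:\Sigma_\sigma\subset T\}.$$

The variables are $x\in\mathbb R^N$, $s=(s_\sigma)_{\sigma\in\mathcal F}$, and $t\in\mathbb R$. Put $\rho=\sum_jx_j$ and $\pi_\sigma(x)=\sum_{j\notin\sigma}x_j$. The constraints are
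$$x\ge0,\qquad\rho\ge1,\qquad t\ge0,\qquad0\le s_\sigma\le x_j\quad(j\in\sigma\in\mathcal F),$$
and the criteria are
$$\pm\frac{x_j}\rho\ \ (1\le j\le N),\qquad-\frac{s_\sigma}{\rho+1},\ \ \frac{\pi_\sigma(x)}{2\rho-s_\sigma}\ \ (\sigma\in\mathcal F),\qquad\frac{s_\sigma}{\rho+t}\ \ (\sigma\in\mathcal F_1).$$

Doubling all the variables strictly decreases $-s_\sigma/(\rho+1)$ when $s_\sigma>0$, and leaves all other criteria unchanged. So every efficient point has $s=0$.

Fix a feasible point $(\bar x,0,\bar t)$, and let $\bar u=\bar x/\bar\rho\in\Sigma_\tau$. At an arbitrary feasible point, put $\delta=\|g^+\|$, $u=x/\rho$, and $\eta_\sigma=s_\sigma/\rho\in[0,1]$. Then $\|u-\bar u\|\le\delta$. We claim that
$$\eta_\sigma\le c\delta\qquad(\sigma\in\mathcal F,\ \sigma\ne\tau).\tag{4.1}$$
If there is $j\in\sigma\setminus\tau$, then $\eta_\sigma\le u_j\le\delta$. Otherwise $\sigma$ is a proper subset of $\tau$, so $\bar\pi:=\pi_\sigma(\bar u)>0$. Then
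$$\bar\pi-N\delta\le\pi_\sigma(u)\le(2-\eta_\sigma)\big(\tfrac12\bar\pi+\delta\big)\le\bar\pi-\tfrac12\bar\pi\eta_\sigma+2\delta ,$$
which proves (4.1).

CASE 1: $\bar u\in S$, that is, $\tau\notin\mathcal F$. By (4.1), each criterion $-s_\sigma/(\rho+1)$ decreases by at most $c\delta$. Also,
$$\frac{\pi_\sigma(u)}{2-\eta_\sigma}\ge\frac{\pi_\sigma(\bar u)-N\delta}2,$$
and the criteria of the last group cannot decrease. So the point is properly efficient.

CASE 2: $\bar u\notin T$, that is, $\tau\in\mathcal F\setminus\mathcal F_1$. Raise $s_\tau$ to $\min_{j\in\tau}\bar x_j>0$. Since $\pi_\tau(\bar x)=0$, only $-s_\tau/(\rho+1)$ changes, and it decreases. So the point is not efficient.

CASE 3: $\bar u\in T\setminus S$, that is, $\tau\in\mathcal F_1$. The same change of $s_\tau$, with $t\to\infty$, shows that (2.2) fails. However, $\delta=0$ forces $u=\bar u$, and it forces $s=0$ by (4.1) and the criterion $s_\tau/(\rho+t)$. So the point is efficient.

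The map $(x,0,t)\mapsto(x/\rho,\rho-1,t)$ now gives the first homeomorphism. For $s=0$, the value of $f$ is an injective linear function of $x/\rho$, which gives the second. □

Recall that $\exists\mathbb R$ is the class of decision problems that reduce in polynomial time to deciding the truth of an existential sentence over the reals. The class $\forall\mathbb R$ consists of their complements. Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\mathbb R$-complete; see [16, 17].

**Theorem 4.3** *Deciding whether $E=E^{Ge}$ for an LFVOP with rational data, where $m$ and $n$ are part of the input, is $\forall\mathbb R$-complete.*

**Proof.** Let $P$ be an integer polynomial of degree at most four. Apply the construction of Theorem 4.1 to $S=\{x:P(x)\ne0\}$, with one set $U_1=\{x:P(x)=0\}$ and $\omega=4$. It takes polynomial time, and $E=E^{Ge}$ if and only if $P$ has no real zero. This proves hardness.

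For membership, we express $E\ne E^{Ge}$ by an existential formula of polynomial size. By (2.3) and linear programming duality, the statement "$\bar x\in E$ and $y=f(\bar x)$" means that $D\bar x\le d$, that $p_i(\bar x)=y_iq_i(\bar x)$ for all $i$, and that there are $\xi>0$ and $\mu\ge0$ with
$$\sum_i\xi_i(a_i-y_ib_i)+D^T\mu=0,\qquad\mu^T(D\bar x-d)=0 .$$
It remains to express the failure of (2.2) for every $M$. We do so by the usual passage to a logarithmic scale.

Let $\hat K=\{(x,\lambda):Dx\le\lambda d,\ \lambda\ge0\}$, and let $\hat\ell_j,\hat q_j$ be the homogenizations of $\ell_j,q_j$. Then $\hat q_j\ge0$ on $\hat K$, with strict inequality when $\lambda>0$. Call $W=(w^1,\dots,w^{n+1})\in\hat K^{n+1}$ *admissible* if some $w^r$ has a positive last coordinate and no $\hat\ell_j$ takes both a positive and a negative value on $W$.

For such $W$ and $\tau\in\mathbb R^{n+1}$, the vector $\sum_re^{\tau_r}w^r$ is a positive multiple of $(x(\tau),1)$ for some $x(\tau)\in K$. Moreover,
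$$g_j(x(\tau))=\frac{\sum_re^{\tau_r}\hat\ell_j(w^r)}{\sum_re^{\tau_r}\hat q_j(w^r)} .$$
The sign of this number does not depend on $\tau$. If it is nonzero, then, uniformly in $\tau$,
$$\log|g_j(x(\tau))|=\chi_j(\tau)+O(1),\tag{4.2}$$
where
$$\chi_j(\tau)=\max\{\tau_r:\hat\ell_j(w^r)\ne0\}-\max\{\tau_r:\hat q_j(w^r)\ne0\}.$$

We claim that (2.2) fails for every $M$ if and only if there are an admissible $W$, a vector $\tau$, and an index $i$ with two properties:

- $\hat\ell_i$ is negative somewhere on $W$;
- $\chi_j(\tau)<\chi_i(\tau)$ for every $j$ such that $\hat\ell_j$ is positive somewhere on $W$.

If such data exist, apply (4.2) to $k\tau$ and let $k\to\infty$.

Conversely, suppose that (2.2) fails for every $M$. Take $i$ and points $x^k\in K$ with $-g_i(x^k)>k\|g(x^k)^+\|$ such that the sign vector of $g(x^k)$ is constant. All the points $(x^k,1)$ lie in one polyhedral subcone of $\hat K$ on which no $\hat\ell_j$ takes both signs. By Carathéodory's theorem, along a subsequence they are combinations, with strictly positive coefficients, of the same at most $n+1$ generators of this cone. Adding zero vectors if needed, we obtain an admissible $W$ with $x^k=x(\tau^k)$. By (4.2), $\tau=\tau^k$ has the required properties for large $k$.

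With one auxiliary variable for each maximum, the condition in the claim is an existential formula of polynomial size. The proof is complete. □

By Remark 3.8, the equality $E=E^{Ge}$ for all problems with given data at infinity can be tested in coNP. Theorem 4.3 shows that no such test exists for an individual problem unless $\mathrm{NP}=\exists\mathbb R$.

## 5 Illustrative Examples

The first example satisfies (R1) and (R2), but none of the earlier sufficient conditions in Remark 3.7.

**Example 5.1** Let $K=\mathbb R^2_+$ and
$$f_1(x)=x_1-x_2,\qquad f_2(x)=2x_2-x_1,\qquad f_3(x)=\frac{-x_1}{x_1+x_2+1}.$$
Since $3f_1+2f_2=x_1+x_2$, the origin is efficient and (3.7) holds. Hence $E=E^{Ge}\ne\emptyset$.

For $v=(0,1)$ we have $b_1^Tv=0$, $a_1^Tv<0$, and $\langle\nabla f_3(x),v\rangle\ge0$ for all $x\in K$. So (3.8) fails, and neither theorem of [9] applies at any point.

The next example shows that the data at infinity decide nothing in case (c) of Theorem 3.3.

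**Example 5.2** Let $K=X\times\mathbb R_+$, where $X$ is a compact interval, and let
$$f_1(x)=-x_1,\qquad f_2(x)=\frac{x_1}{1+x_2}.$$
The data at infinity do not depend on $X$. Condition (R1) holds, and $v=(0,1)$ violates (R2). Put $E_1=[-1,0)\times\{0\}$ and $E_2=\{0\}\times\mathbb R_+$. Then:

| $X$ | $E$ | $E^{Ge}$ |
|---|---|---|
| $[-1,0]$ | $E_1\cup E_2$ | $E_1\cup E_2$ |
| $[-1,1]$ | $E_1\cup E_2$ | $E_1$ |
| $[0,1]$ | $E_2$ | $\emptyset$ |

The efficient sets are found by direct comparison. The points of $E_1$ are proper by Lemma 3.2. If $1\in X$, the points $(1,t)$ with $t\to\infty$ show that the points of $E_2$ are improper. If $X=[-1,0]$, they are proper because $0\le-f_2\le f_1$ on $K$.

**Example 5.3** Let $K=\mathbb R^2_+$ and $f(x)=\big(-x_1,\ x_2,\ x_1/(1+x_2)\big)$. The origin is efficient. Condition (R1) fails for $J=Z((0,1))=\{1,2\}$ and $v=(1,0)$, so $E^{Ge}=\emptyset$. No $v\in C$ satisfies both $A_{Z(v)}v\le0$ and $A_{Z(v)}v\ne0$. Thus [10, Theorem 2] does not apply.

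**Example 5.4** Let $K=\mathbb R_+$, $f_1(x)=a_1x$, and $f_2(x)=a_2x/(x+1)$. If $a_1a_2<0$, then $E=K$. In this case Theorem 3.3 gives $E^{Ge}=K$ for $a_1>0$, and $E^{Ge}=\emptyset$ for $a_1<0$. So both alternatives of Theorem 3.6(a) occur, with $E\ne\emptyset$, on open sets of matrices $A$.

If $a_1=0$, then (R1) holds and (R2) fails. Nevertheless, $f_1$ is constant in every bounded modification, and so $E=E^{Ge}$ for all of them. Hence the assumption $\dim K>\dim C$ cannot be removed from Theorem 3.3(c).

Two questions are left open.

(Q1) When $\dim K=\dim C$, which problems satisfy $E=E^{Ge}$ for all choices of the constants $\alpha_i$?

(Q2) What is the complexity of deciding whether $E=E^{Ge}$ when the number of criteria is fixed?
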